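# Optimal High-Confidence Stochastic Gradient Methods for Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many component gradients are needed to find, with probability $1-\zeta$, an $\epsilon$-stationary point of a nonconvex finite sum with a nonsmooth convex regularizer. Let $n$ be the number of components and $T=L\Delta/\epsilon^2$, where $L$ is the average smoothness constant and $\Delta$ is the initial gap. The SSRGD method of Li and Li (2022) uses $O(n+\sqrt nT)$ gradients for a guarantee in expectation, and repeating it multiplies this cost by $\log(1/\zeta)$.

First, we show that a clipped variant, under the same assumption and with the same $O(T)$ proximal calls, needs only

$$O\Big(\min\Big\{nT,\ n+\sqrt n\,T+(nT)^{2/3}\log^{1/3}\tfrac1\zeta\Big\}\Big)$$

gradients. In particular, failure probability $e^{-T/\sqrt n}$ costs no more than the guarantee in expectation, up to a constant factor. Then, we prove a matching lower bound for all randomized algorithms and all $\zeta\in[0,1/4]$. Moreover, we obtain matching bounds under the Polyak-Łojasiewicz (PL) condition, for both small and large condition numbers. Finally, we show that when the cube-root term dominates, it is necessary even in dimension one with individually smooth components.

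## 1 Introduction

Regularized training of a nonconvex model on $n$ examples leads to the problem

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x). \tag{1}$$

The losses $f_i$ are differentiable but need not be convex. The regularizer $h$ is convex but need not be differentiable, so it may encode a sparsity penalty or a constraint.

Proximal gradient descent (ProxGD) finds an $\epsilon$-stationary point of (1) with $O(nT)$ component gradients and never fails (Ghadimi et al., 2016). Deterministic algorithms cannot do better (Emmenegger et al., 2022). Randomized variance reduction lowers the cost to $O(n+n^{2/3}T)$ (Reddi et al., 2016). The recursive estimator of Nguyen et al. (2017) lowers it further to $O(n+\sqrt nT)$. This rate is attained by SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) for $h\equiv0$, and by SpiderBoost (Wang et al., 2019), ProxSARAH (Pham et al., 2020) and SSRGD (Li and Li, 2022) for general $h$. Peng et al. (2026) proved that it is optimal for all randomized algorithms at constant success probability.

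Much less is known between constant success probability and certainty. Repeating a method and checking its outputs costs a factor $\log(1/\zeta)$. Direct high-probability analyses (Fang et al., 2018; Zhong et al., 2024) assume that every $f_i$ is smooth, and they also multiply the leading term by logarithms of $1/\zeta$. This raises the question: *what is the optimal cost of solving (1) with failure probability $\zeta$?* We answer it up to absolute constants.

## 2 Our Contributions

Throughout, $\zeta\in[0,1/4]$, $\Lambda:=\ln(1/\zeta)\in[\ln4,\infty]$, and

$$\mathcal Q(T):=\min\big\{nT,\ n+\sqrt n\,T+(nT)^{2/3}\Lambda^{1/3}\big\}. \tag{2}$$

We count stochastic first-order oracle (SFO) calls and proximal oracle (PO) calls, as in Definition 2.

### 2.1 Nonsmooth nonconvex optimization

We strengthen the finite-sum case of the main SSRGD theorem (Li and Li, 2022, Section 5.1). Table 1 gives the comparison.

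**Table 1.** Complexity of finding an $\epsilon$-stationary point with probability $1-\zeta$.

| Algorithm or lower bound | SFO | PO | Setting |
|---|---|---|---|
| ProxGD | $O(nT)$ | $O(T)$ | any $\zeta$ |
| SSRGD or SpiderBoost, repeated | $O((n+\sqrt nT)\Lambda)$ | $O(T\Lambda)$ | average smoothness |
| SPIDER, high-probability version | $(n+\sqrt nT)\,\mathrm{polylog}(T/\zeta)$ | NA | each $f_i$ smooth, $h\equiv0$ |
| **Clip-SSRGD (Theorem 1)** | $O(\mathcal Q(T))$ | $O(T)$ | average smoothness |
| Peng et al. (2026) | $\Omega(n+\sqrt nT)$ | NA | constant $\zeta$ |
| Emmenegger et al. (2022) | $\Omega(nT)$ | NA | deterministic algorithms |
| **Theorem 4** | $\Omega(\mathcal Q(T))$ | NA | all algorithms, all $\zeta$ |

Three consequences deserve mention.

1. The order $n+\sqrt nT$ remains achievable for $\Lambda$ as large as $T/\sqrt n+n/T^2$.
2. The saving can be polynomial. Take $T=n$ and $\Lambda=\sqrt n$. ProxGD and repeated SSRGD both cost $n^2$, and even a bound of the form $n+\sqrt{n\Lambda}\,T$ would give $n^{7/4}$. Our bound is $n^{3/2}$.
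3. A single algorithm, which is not told $\zeta$ and never returns a wrong answer, is optimal for all $\zeta$ simultaneously (Corollary 2).

To our knowledge, both the upper and the lower bound with a cube root are new. The improvement concerns the dependence on $\zeta$, since at constant $\zeta$ none is possible. We do not treat online problems or second-order stationarity.

### 2.2 PL setting

Let $\kappa=L/\mu$ and $K=\ln(\Delta/\epsilon)$. Li and Li (2022, Section 6.2) obtain the rate $O((n+\sqrt n\kappa)K)$ for the expected optimality gap. For $h\equiv0$ and constant $\zeta$, Peng et al. (2026) show that this rate is tight when $\kappa\ge\sqrt n$, and that the optimal rate for smaller $\kappa$ is $n+nK/(1+\ln(\sqrt n/\kappa))$. Theorems 3 and 4 extend this characterization to every $\zeta$, with an upper bound that allows general $h$. For $\kappa\ge\sqrt n$, the answer is $\Theta(\mathcal Q(\kappa K))$.

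### 2.3 Organization

Section 3 fixes the notation. Section 4 presents the algorithm and its guarantees, Section 5 treats the PL condition, and Section 6 states the lower bounds. The proofs are in the appendices.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm. The letters $c,C$ and the symbols $O,\Omega$ stand for positive absolute constants, which may change between occurrences. No logarithms are hidden.

The function $h$ is proper, closed and convex. We are given $x^0\in\operatorname{dom}h$ with $\Phi(x^0)-\Phi^*\le\Delta$, where $\Phi^*=\inf\Phi$. We fix the SSRGD step size $\eta=1/(2L)$ and set

$$\operatorname{prox}_{\eta h}(x):=\arg\min_y\Big\{h(y)+\frac{\|y-x\|^2}{2\eta}\Big\},\qquad \mathcal G(x):=\frac{x-\operatorname{prox}_{\eta h}(x-\eta\nabla f(x))}{\eta}.$$

When $h\equiv0$, we have $\mathcal G=\nabla f$.

**Definition 1.** A point $x$ is *$\epsilon$-stationary* if $\|\mathcal G(x)\|\le\epsilon$. It is *$\epsilon$-optimal* if $\Phi(x)-\Phi^*\le\epsilon$.

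**Definition 2.** An SFO call returns $\nabla f_i(x)$ for a chosen pair $(i,x)$. A PO call evaluates $\operatorname{prox}_{\eta h}$. An algorithm has *budget $Q$ and failure probability $\zeta$* if it never makes more than $Q$ SFO calls and, on every instance, returns a point of the required kind with probability at least $1-\zeta$.

An algorithm that stops with a correct answer within $Q$ calls with probability at least $1-\zeta$ meets this definition after truncation. Our lower bounds therefore also apply to the quantiles of a random running time.

**Assumption 1 (Average smoothness).** For all $x,y$,

$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2.$$

By Jensen's inequality, $\nabla f$ is then $L$-Lipschitz.

**Assumption 2 (PL condition).** There is $\mu\in(0,L]$ such that $\|\mathcal G(x)\|^2\ge2\mu(\Phi(x)-\Phi^*)$ on $\operatorname{dom}h$.

We use Assumption 2 only where it is stated.

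## 4 Clip-SSRGD

Define $\operatorname{clip}_\tau(v):=v\min\{1,\tau/\|v\|\}$, with $\operatorname{clip}_\tau(0)=0$.

> **Algorithm 1: Clip-SSRGD$(x,\gamma,m)$**
>
> **Input:** a point $x\in\operatorname{dom}h$, a target $\gamma>0$, and an integer epoch length $1\le m\le\sqrt n$.
>
> Set $r=\gamma/(4L)$ and $b=\lceil32n/m\rceil$. Repeat the following two stages.
>
> **Test.** Compute $\nabla f(x)$. If $\|\mathcal G(x)\|\le\gamma$, return $x$.
>
> **Epoch.** Set $x_0=x$ and $v_0=\nabla f(x)$. For $t=0,\dots,m-1$:
>
> 1. Compute $y_t=\operatorname{prox}_{\eta h}(x_t-\eta v_t)$.
> 2. If $\|y_t-x_t\|\le r$, end the epoch at $x_t$.
> 3. Set $x_{t+1}=x_t+r(y_t-x_t)/\|y_t-x_t\|$.
> 4. Draw a multiset $I_b$ of $b$ independent uniform indices and set
> $$v_{t+1}=v_t+\frac1b\sum_{i\in I_b}\operatorname{clip}_{m\gamma}\big(\nabla f_i(x_{t+1})-\nabla f_i(x_t)\big).$$
>
> Let $x$ be the last iterate of the epoch.

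The ingredients are known. The recursion is due to Nguyen et al. (2017), steps of fixed length come from SPIDER, and partial steps toward a proximal point come from ProxSARAH. Clipping is a standard response to heavy tails (Gorbunov et al., 2020; Cutkosky and Mehta, 2021), and Liu, Zhang and Zhou (2023) combined it with variance reduction. Liu et al. (2023) analyzed SGD through an exponential moment of the whole trajectory.

Our analysis does not require every epoch to be accurate. The fixed step length makes the damage of an inaccurate epoch linear in its error, and clipping gives that error an exponential tail of rate about $n/m^2$. A run of about $T/m$ epochs can therefore fail only if its *average* error is large, which has probability $e^{-\Omega(nT/m^3)}$. The run costs $O(nT/m)$, and eliminating $m$ gives the cube root.

### 4.1 Convergence results of Clip-SSRGD

**Theorem 1.** Suppose Assumption 1 holds and $T=L\Delta/\epsilon^2\ge1$. Let

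$$m=\max\Big\{1,\ \Big\lfloor\min\big\{\sqrt n,\ T,\ (nT/\Lambda)^{1/3}\big\}\Big\rfloor\Big\}. \tag{3}$$

Any point returned by Clip-SSRGD$(x^0,\epsilon,m)$ is $\epsilon$-stationary. With probability at least $1-\zeta$, the algorithm returns within $36T/m$ epochs, having made $O(\mathcal Q(T))$ SFO calls and $O(T)$ PO calls.

**Remark.** At constant $\zeta$, these are the optimal SFO bound and the PO bound of SSRGD. At $\zeta=0$, they are the bounds of ProxGD. The PO bound does not depend on $\zeta$.

The confidence level need not be chosen in advance. Let $m$ range over the powers of two in $[1,\min\{\sqrt n,T\}]$, in decreasing order. For each $m$, run Clip-SSRGD$(x^0,\epsilon,m)$ afresh, and abandon the run if it needs more than $36T/m$ epochs. Stop as soon as a run returns.

**Corollary 2.** Under the assumptions of Theorem 1, this procedure always returns an $\epsilon$-stationary point. For every $\zeta\in[0,1/4]$, it makes $O(\mathcal Q(T))$ SFO calls with probability at least $1-\zeta$. Its expected number of PO calls is $O(T)$.

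## 5 Faster Linear Convergence under PL Condition

Under Assumption 2, the test in Algorithm 1 certifies the optimality gap. We can therefore call the algorithm with decreasing targets. Given $m$, put $\rho=e+m/\kappa$ and $J=\lceil K/\ln\rho\rceil$, and compute

$$x^j=\text{Clip-SSRGD}\Big(x^{j-1},\ \sqrt{2\mu\Delta\rho^{-j}},\ m\Big),\qquad j=1,\dots,J. \tag{4}$$

Define $n_\zeta:=n\min\{1,K/\Lambda\}$ and

$$\mathcal Q_{\rm PL}:=\begin{cases}\mathcal Q(\kappa K)&\text{if }\kappa^2>n_\zeta,\\[4pt] n+\dfrac{nK}{1+\ln(n_\zeta/\kappa^2)}&\text{if }\kappa^2\le n_\zeta.\end{cases}$$

**Theorem 3.** Suppose Assumptions 1 and 2 hold and $K=\ln(\Delta/\epsilon)\ge1$. Choose $m$ according to the following two cases.

1. If $\kappa^2>n_\zeta$, use (3) with $T$ replaced by $\kappa K$.
2. If $\kappa^2\le n_\zeta$, use $m=\lfloor\kappa(n_\zeta/\kappa^2)^{1/4}\rfloor$.

Then the output $x^J$ of (4) is $\epsilon$-optimal. With probability at least $1-\zeta$, it is computed with $O(\mathcal Q_{\rm PL})$ SFO calls and, in Case 1, with $O(\kappa K)$ PO calls.

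**Remark.** Giving each of the $J$ calls its own budget would produce the term $K(n\kappa)^{2/3}\Lambda^{1/3}$. The calls in (4) share one budget, which reduces the factor $K$ to $K^{2/3}$.

## 6 Lower Bounds

The algorithms in this section are arbitrary. They may be randomized and adaptive, may query anywhere, and know all problem parameters. The hard instances have $h\equiv0$.

**Theorem 4.** There are absolute constants $c,C>0$ such that the following holds for all $n\ge1$ and $\zeta\in[0,1/4]$. Consider an algorithm with budget $Q$ and failure probability $\zeta$ that works in every dimension. Its oracle may also return $f_i(x)$.

1. (Nonconvex) If $T\ge C$ and the algorithm finds $\epsilon$-stationary points under Assumption 1, then $Q\ge c\,\mathcal Q(T)$.
2. (PL) If $\kappa\ge C$, $K\ge9$, and the algorithm finds $\epsilon$-optimal points under Assumptions 1 and 2, then $Q\ge c\,\mathcal Q_{\rm PL}$.

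The proof uses a chain in the sense of Carmon et al. (2020), whose links are rarely disclosed, as in Arjevani et al. (2023). The geometric weights for the PL case follow Yue et al. (2023). The gated blocks, and the second length scale used for small $\kappa$, follow Peng et al. (2026). We add an estimate of the whole tail of the disclosure time. In a finite sum, a link cannot stay hidden for more than $n$ distinct queries, and this cap makes the hardest chain length depend on $\zeta$.

That construction uses high dimension and a few components with large curvature. The next result shows that the confidence term depends on neither feature.

**Theorem 5.** There are absolute constants $c,C>0$ such that the following holds. Suppose

$$Q_*:=\min\{nT,\ (nT)^{2/3}\Lambda^{1/3}\}\ \ge\ C(n+\sqrt nT).$$

With the gradient oracle of Definition 2, finding an $\epsilon$-stationary point with failure probability $\zeta$ requires budget at least $cQ_*$, even if $d=1$ and every $f_i'$ is $L$-Lipschitz.

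## Appendix A. Missing Proofs for Section 4

We use one external result, the Euclidean case of Pinelis (1994, Theorem 3.1).

**Proposition 6.** Let $d_1,d_2,\dots$ be martingale differences in $\mathbb R^d$, and let $\lambda>0$. Suppose that, almost surely,

$$\sum_j\mathbb E_{j-1}\big[e^{\lambda\|d_j\|}-1-\lambda\|d_j\|\big]\le V.$$

Then $\mathbb P(\sup_k\|d_1+\dots+d_k\|\ge a)\le2e^{-\lambda a+V}$ for all $a\ge0$.

Define the *error* of an epoch by

$$\xi:=\gamma^{-1}\max_t\|v_t-\nabla f(x_t)\|,$$

where $t$ ranges over the iterations in which Line 1 is executed. Set $\theta:=b/(2m)$. Then $\theta\ge16n/m^2\ge16$.

**Lemma 7 (Error of an epoch).** Conditionally on the history before an epoch,

$$\mathbb E\exp\big(\tfrac\theta2(\xi-\tfrac14)\big)\le1.$$

If $m=1$, then $\xi=0$.

**Proof.** The last claim holds because $v_0$ is exact.

Every step has length $r$. By Assumption 1, the differences $\delta_i=\nabla f_i(x_{t+1})-\nabla f_i(x_t)$ satisfy $\mathbb E_i\|\delta_i\|^2\le\gamma^2/16$. Hence

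$$\big\|\mathbb E_i[\delta_i-\operatorname{clip}_{m\gamma}(\delta_i)]\big\|\le\frac{\mathbb E_i\|\delta_i\|^2}{m\gamma}\le\frac{\gamma}{16m}.$$

Thus $v_t-\nabla f(x_t)$ is the sum of a bias of norm at most $\gamma/16$ and a martingale. The martingale has one increment

$$\frac1b\big(\operatorname{clip}_{m\gamma}(\delta_i)-\mathbb E_i\operatorname{clip}_{m\gamma}(\delta_i)\big)$$

for each sampled index, and we pad it with zeros if the epoch ends early. There are at most $mb$ increments. Each has norm at most $2m\gamma/b$ and conditional second moment at most $\gamma^2/(16b^2)$.

Take $\lambda=\theta/\gamma$, so that $\lambda\|d_j\|\le1$. Since $e^u-1-u\le u^2$ on $[0,1]$, Proposition 6 applies with $V=\theta^2m/(16b)=\theta/32$. For $s\ge0$, the choice $a=\gamma(\frac1{32}+s)$ gives

$$\mathbb P\big(\xi\ge\tfrac3{32}+s\big)\le2e^{-\theta s}.$$

Integrating this tail,

$$\mathbb E\exp\big(\tfrac\theta2(\xi-\tfrac3{32})\big)\le1+\int_1^\infty2u^{-2}\,du=3.$$

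The expectation in the lemma is therefore at most $3e^{-5\theta/64}\le3e^{-5/4}<1$. ∎

Call an epoch *final* if the test that follows it succeeds.

**Lemma 8 (Progress of an epoch).** Over an epoch that is not final, $\Phi$ decreases by at least

$$\frac{m\gamma^2}{4L}\Big(\frac38-\xi\Big).$$

This quantity may be negative.

**Proof.** The optimality condition of the proximal map gives $(x_t-y_t)/\eta-v_t\in\partial h(y_t)$. Therefore

$$h(y_t)-h(x_t)\le-\langle v_t,y_t-x_t\rangle-\|y_t-x_t\|^2/\eta.$$

If Line 3 is executed, $x_{t+1}$ is a convex combination of $x_t$ and $y_t$ with weight $r/\|y_t-x_t\|<1$ on $y_t$. By convexity of $h$ and smoothness of $f$,

$$\begin{aligned}\Phi(x_{t+1})-\Phi(x_t)&\le\langle\nabla f(x_t)-v_t,\,x_{t+1}-x_t\rangle-\frac r\eta\|y_t-x_t\|+\frac L2r^2\\&\le r\gamma\Big(\xi-\frac12+\frac18\Big).\end{aligned}$$

Each step thus decreases $\Phi$ by at least $\frac{\gamma^2}{4L}(\frac38-\xi)$. This proves the claim if the epoch takes $m$ steps.

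Suppose instead that it ends in Line 2 after $t<m$ steps. The next test fails and the proximal map is nonexpansive, so

$$\gamma<\|\mathcal G(x_t)\|\le\|y_t-x_t\|/\eta+\|v_t-\nabla f(x_t)\|\le\gamma/2+\gamma\xi.$$

Then $\frac38-\xi<0$, and hence $t(\frac38-\xi)\ge m(\frac38-\xi)$. ∎

**Lemma 9 (Total number of epochs).** Consider $J$ successive calls of Algorithm 1 with the same $m$. Suppose that the input $(x,\gamma)$ of each call always satisfies $L(\Phi(x)-\Phi^*)\le T_0\gamma^2$. Let $S$ be the total number of epochs, and let $S_0=J(32T_0/m+3)$. Then

$$\mathbb P(S>S_0+a)\le e^{-an/m^2}\qquad\text{for all }a\ge0.$$

If $m=1$, then $S\le S_0$ always. The calls use at most $67nS+nJ$ SFO calls and $(m+1)S+J$ PO calls.

**Proof.** Let $\xi_s$ be the error of the $s$-th epoch overall, and set $\xi_s=0$ for $s>S$.

Within one call, Lemma 8 shows that the sum of $\frac38-\xi_s$ over any initial segment of non-final epochs is at most $4T_0/m$. The call has at most one final epoch, which contributes at most $3/8$. Therefore $S\ge k$ implies

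$$\sum_{s\le k}\Big(\frac38-\xi_s\Big)\le\frac{S_0}8,\qquad\text{equivalently}\qquad\sum_{s\le k}\Big(\xi_s-\frac14\Big)\ge\frac{k-S_0}8. \tag{5}$$

By Lemma 7 and successive conditioning,

$$\mathbb E\exp\Big(\frac\theta2\sum_{s\le k}\big(\xi_s-\tfrac14\big)\Big)\le1.$$

Markov's inequality gives $\mathbb P(S\ge k)\le e^{-\theta(k-S_0)/16}$. Take $k=\lfloor S_0+a\rfloor+1$ and use $\theta/16\ge n/m^2$. If $m=1$, all errors vanish, and (5) gives $k\le S_0/3$.

There are $S+J$ tests, each using $n$ SFO calls and one PO call. Each epoch uses at most $2mb\le66n$ further SFO calls and $m$ further PO calls. ∎

**Proof of Theorem 1.** Any returned point has passed an exact test. Apply Lemma 9 with $J=1$, $T_0=T$ and $a=T/m$. For every integer $1\le m\le\min\{\sqrt n,T\}$, we get

$$\mathbb P(S>36T/m)\le e^{-nT/m^3}, \tag{6}$$

and this probability is zero if $m=1$.

The choice (3) satisfies $m=1$ or $nT/m^3\ge\Lambda$. So with probability at least $1-\zeta$, the run uses $O(nT/m)$ SFO calls and $O(T)$ PO calls. Finally, $m$ is at least $1$ and at least half of the minimum in (3). Hence $nT/m\le2\mathcal Q(T)$. ∎

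**Proof of Corollary 2.** The run with $m=1$ is never abandoned, so the procedure always returns.

Fix $\zeta$, and let $m_*$ be the largest power of two not exceeding (3). By (6), the procedure goes past the run with $m=m_*$ with probability at most $\zeta$. The costs up to and including that run form a geometric series, with sum $O(nT/m_*)=O(\mathcal Q(T))$.

Each run uses $O(T)$ PO calls. Since $m^3\le nT$, it is abandoned with probability at most $1/e$. The expected number of runs is therefore $O(1)$. ∎

## Appendix B. Missing Proofs for Section 5

**Proof of Theorem 3.** The exact test and Assumption 2 give $\Phi(x^j)-\Phi^*\le\Delta\rho^{-j}$ whenever $x^j$ is returned. Hence $x^J$ is $\epsilon$-optimal, and Lemma 9 applies with

$$T_0=\frac{\kappa\rho}2=\frac{e\kappa+m}2.$$

With probability at least $1-\zeta$, it gives

$$S\le O\big(J(1+\kappa/m)\big)+m^2\Lambda/n, \tag{7}$$

where the last term may be omitted if $m=1$.

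*Case 1.* Either $\kappa>\sqrt n$ or $\kappa>(n\kappa K/\Lambda)^{1/3}$. In both situations $m\le\kappa$. Also, $J\le2K$, and either $m=1$ or $m^2\Lambda/n\le\kappa K/m$. Thus (7) gives $S=O(\kappa K/m)$. By Lemma 9, the number of SFO calls is $O(n\kappa K/m)=O(\mathcal Q(\kappa K))$, and the number of PO calls is $O(\kappa K)$.

*Case 2.* Put $X=n_\zeta/\kappa^2\ge1$. Then $\kappa X^{1/4}/2\le m\le\sqrt n$. It follows that $\kappa/m\le2$ and $\ln\rho=\Omega(1+\ln X)$. Moreover,

$$\frac{m^2\Lambda}n\le\frac{n_\zeta\Lambda}{n\sqrt X}\le\frac K{\sqrt X}\le\frac{2K}{1+\ln X}.$$

Both $J$ and the bound (7) are therefore $O(1+K/(1+\ln X))$. The SFO bound follows from Lemma 9. ∎

## Appendix C. Missing Proofs for Section 6

### C.1 The hard function

Fix two smooth functions.

- The function $g:\mathbb R\to[0,1]$ is nonincreasing, equals $1$ on $(-\infty,1/16]$, and equals $0$ on $[1/4,\infty)$.
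- The function $\psi$ is odd, is the identity on $[-2,2]$, is constant on $[3,\infty)$, and satisfies $0\le\psi'\le1$. Thus $|\psi(a)|\le\min\{|a|,3\}$.

The parameters are an integer $M\ge1$ and real numbers $R\ge1$ and $0<\vartheta\le1/R$. Put

$$p=40nM^2,\qquad w_l=\vartheta^{l-1},\qquad W=\sum_{l=1}^{2M}w_l^2,\qquad\psi_R(a)=R\psi(a/R).$$

The variable is $z=(z_1,\dots,z_{2M})$ with $z_l\in\mathbb R^p$, and the starting point is $0$. Each block has a *key* $u_l$, which is a standard basis vector of $\mathbb R^p$. Write

$$y_l=z_l/w_l,\qquad a_l=\langle u_l,y_l\rangle,\qquad\Gamma_l=g(\|y_l-u_l\|^2),\qquad\Gamma_0=1.$$

Define

$$H_l(z)=w_l^2\,\Gamma_{l-1}\big(3R+\psi_R(a_l)\big),\qquad F(z)=\frac12\|z\|^2-\sum_{l=1}^{2M}H_l(z).$$

Call $z$ *unfinished* if $\|y_l-u_l\|>1/2$ for all $l\ge M$.

**Lemma 10.** Let $F^*=\inf F$. For every choice of keys:

1. $F(0)-F^*\le5W$.
2. $F(z)-F^*\le CW\|\nabla F(z)\|^2$ for all $z$.
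3. If $z$ is unfinished, then $\|\nabla F(z)\|\ge w_M/12$ and $F(z)-F^*\ge w_M^2W/16$.
4. $\|\nabla^2H_l(z)\|\le C/R$ for all $l$ and $z$.

**Proof.** Let

$$D_l=\tfrac12\|y_l\|^2+3R+\tfrac12-\Gamma_{l-1}\big(3R+\psi_R(a_l)\big).$$

Since $3R+\psi_R\ge0$, we have

$$D_l\ge\tfrac12\|y_l\|^2+\tfrac12-\psi_R(a_l)\ge\tfrac12(|a_l|-1)^2\ge0. \tag{8}$$

All $D_l$ vanish when $y_l=u_l$ for every $l$. Hence $F-F^*=\sum_lw_l^2D_l$.

*Part 1.* At $z=0$, we have $D_1=1/2$ and $D_l\le4R$ for $l\ge2$. So the gap is at most $1/2+4R\vartheta^2W\le5W$.

*Part 2.* Write $\nabla_l$ for the gradient with respect to $z_l$. Direct differentiation gives

$$\nabla_lF=w_l\big[y_l-\Gamma_{l-1}\psi_R'(a_l)u_l+\beta_l(y_l-u_l)\big],$$

where $\beta_{2M}=0$ and, for $l<2M$,

$$\beta_l=-2\vartheta^2g'(\|y_l-u_l\|^2)\big(3R+\psi_R(a_{l+1})\big)\in[0,C].$$

Moreover, $\beta_l=0$ when $\|y_l-u_l\|\ge1/2$. Therefore $w_l\|y_l\|\le\|\nabla_lF\|+Cw_l$. Since $D_l\le\frac12\|y_l\|^2+4R$, every block satisfies

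$$w_l^2D_l\le\|\nabla_lF\|^2+CRw_l^2. \tag{9}$$

We claim that a block with $\Gamma_{l-1}=1$ satisfies

$$\|\nabla_lF\|\ge\tfrac13w_l\|y_l-u_l\|\qquad\text{and}\qquad w_l^2D_l\le5\|\nabla_lF\|^2. \tag{10}$$

If $|a_l|\le2$, then $\nabla_lF=w_l(1+\beta_l)(y_l-u_l)$ and $D_l=\frac12\|y_l-u_l\|^2$, which gives (10). If $|a_l|>2$, then $\|y_l\|>2$ and $\beta_l=0$. In that case (10) follows from

$$\|\nabla_lF\|/w_l\ge\|y_l\|-1\ge\tfrac13(\|y_l\|+1),\qquad D_l\le\tfrac12(\|y_l\|+1)^2.$$

Let $l_*$ be the first index with $\|y_l-u_l\|>1/4$. If there is none, (10) holds for all blocks and Part 2 follows. Otherwise, (10) holds for all $l\le l_*$, and in particular

$$\|\nabla F\|\ge w_{l_*}/12. \tag{11}$$

Sum (10) over $l\le l_*$ and (9) over $l>l_*$. Part 2 follows because

$$R\sum_{l>l_*}w_l^2\le R\vartheta^2w_{l_*}^2W\le144W\|\nabla F\|^2.$$

*Part 3.* An unfinished point has $l_*\le M$, so (11) gives the gradient bound. For $l\ge M$, inequality (8) gives $D_l\ge1/8$: use its middle expression if $|a_l|\le2$, and the next one otherwise. Finally,

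$$\sum_{l\ge M}w_l^2\ge w_M^2\sum_{l\le M}w_l^2\ge w_M^2W/2.$$

*Part 4.* The function $H_l$ depends only on $z_{l-1}$ and $z_l$. Its Hessian blocks in $(z_l,z_l)$, $(z_{l-1},z_l)$ and $(z_{l-1},z_{l-1})$ have norms at most $C/R$, $C\vartheta$ and $CR\vartheta^2$, respectively. Each of these is at most $C/R$. ∎

### C.2 Hiding the links in a finite sum

Fix a real $m\in[1,\sqrt n]$ and put $k=\lceil n/(9m^2)\rceil$. Then $m^2/2\le n/k\le9m^2$. Given subsets $A_1,\dots,A_{2M}$ of $\{1,\dots,n\}$, each of size $k$, define

$$f_i(z)=\frac12\|z\|^2-\frac nk\sum_{l=1}^{2M}\mathbf 1\{i\in A_l\}H_l(z). \tag{12}$$

The average of these functions is exactly $F$.

Each block occurs in at most two of the $H_l$. By Lemma 10(4),

$$\frac1n\sum_i\Big\|\frac nk\sum_l\mathbf 1\{i\in A_l\}\big(\nabla H_l(z)-\nabla H_l(z')\big)\Big\|^2\le\frac{2n}k\sum_l\|\nabla H_l(z)-\nabla H_l(z')\|^2\le\frac{Cm^2}{R^2}\|z-z'\|^2.$$

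Hence (12) satisfies Assumption 1 with constant

$$L_0=C_1(1+m/R) \tag{13}$$

for an absolute constant $C_1\ge1$.

**Lemma 11.** Suppose an algorithm makes at most $Q$ value-and-gradient calls and, on every instance (12), returns an unfinished point with probability at most $\zeta$. Then

$$Q\ge c\min\{nM,\ m^2(M+\Lambda)\}.$$

**Proof.** We may assume that $Q\le nM$ and that the algorithm makes exactly $Q$ calls. Draw all keys and all sets $A_l$ independently and uniformly.

*A simulated oracle.* The simulation keeps a counter $j$, initially $0$, and a list of rejected indices, initially empty. On a query $(i,z)$, it acts as follows.

- If $j<2M$, it tests one index for membership in $A_{j+1}$. This index is $i$ if $i$ is not on the list, and otherwise the smallest index not on the list.
- After a success, it increments $j$ and empties the list. After a failure, it adds the tested index to the list.
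- It answers using (12), with the sum restricted to $l\le j$ for the updated $j$.

Call a query point or output *lucky* if $\|y_l-u_l\|\le1/2$ for some $l>j$, where $j$ is the counter when the point is chosen.

At a query that is not lucky, the simulated answer equals the true answer. Indeed, every $H_l$ with $l\ge j+2$ vanishes in a neighborhood of the point. The term $H_{j+1}$ occurs in $f_i$ only if $i\in A_{j+1}$. In that event $i$ is not on the list, so the test succeeds and the simulation includes the term.

*The law of the tests.* Condition on the algorithm's random seed, all keys, the sets $A_1,\dots,A_j$, and the earlier tests. Then $A_{j+1}$ is a uniform $k$-subset of the indices not on the list. After $q$ consecutive failures, the next test thus succeeds with probability $k/(n-q)$.

Continue the tests after the algorithm stops, if necessary. The numbers $N_1,N_2,\dots$ of tests needed for the successive successes are independent, with

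$$\mathbb P(N_l>q)=\prod_{s=0}^{q-1}\Big(1-\frac k{n-s}\Big),\qquad0\le q\le n-k. \tag{14}$$

*Lucky points are rare.* While the counter equals $j$, the simulation has used no key $u_l$ with $l>j$. Also, the law of the future test outcomes depends on the past and on the keys only through the earlier outcomes. So even after conditioning on all test outcomes, these keys are uniform and independent of the point being chosen.

Balls of radius $1/2$ around distinct basis vectors are disjoint. The conditional probability that some point is lucky is therefore at most $(Q+1)\cdot2M/p\le1/10$.

If no point is lucky and $N_1+\dots+N_M>Q$, then the true and simulated runs agree and end with $j<M$. The output is then unfinished. Consequently,

$$\zeta\ \ge\ 0.9\,\mathbb P(N_1+\dots+N_M>Q). \tag{15}$$

*Tail estimates.* Since $N_l\ge1$, inequality (15) forces $Q\ge M$. This proves the lemma for $n\le3$.

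For $n\ge4$, we have $k\le n/4$, and (14) gives

$$\mathbb P(N_l>q)\ge(1-2k/n)^q\ge e^{-3kq/n}\qquad\text{for integers }0\le q\le n/2.$$

First, suppose $Q\le nM/(24k)$, and take $q=\lfloor2Q/M\rfloor$. Then $\mathbb P(N_l\le q)\le1/4$. By Markov's inequality, with probability at least $1/2$, more than half of $N_1,\dots,N_M$ exceed $2Q/M$. Then (15) gives $\zeta\ge0.45$, a contradiction. Hence $Q>m^2M/48$.

Second, suppose $Q\le nM/2$, and take $q=\lfloor Q/M\rfloor$. If all of $N_1,\dots,N_M$ exceed $q$, their sum exceeds $Q$. So (15) gives $\zeta\ge0.9e^{-3kQ/n}$. This is impossible if $\zeta=0$. Otherwise, it implies

$$3kQ/n\ge\Lambda-\ln(10/9)\ge\Lambda/2.$$

Hence $Q\ge\min\{nM/2,\ m^2\Lambda/12\}$ in all cases. The two bounds together prove the lemma. ∎

### C.3 Proof of Theorem 4

Define the continuous function $E$ on $[1,\sqrt n]$ by

$$E(m)=1+\frac Tm\quad\text{in Part 1},\qquad E(m)=\Big(1+\frac\kappa m\Big)\Big(1+\frac K{\ln(e+m/\kappa)}\Big)\quad\text{in Part 2}.$$

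We first show that

$$Q\ge c\min\{nE(m),\ m^2(E(m)+\Lambda)\}\qquad\text{for every }m\in[1,\sqrt n]. \tag{16}$$

Replace each $f_i(z)$ by $\lambda\nu^2f_i(x/\nu)$, where $\lambda=L/L_0$ and $\nu>0$. The scaled instance satisfies Assumption 1 with constant $L$. Gradients are multiplied by $\lambda\nu$, and gaps by $\lambda\nu^2$. By Lemma 11, it suffices to choose parameters with $M=\Omega(E(m))$ such that the instance is admissible and no unfinished point is a solution.

**Parameters for Part 1.** Set $\lambda\nu=13\epsilon$ and $C_2=3380C_1$, and assume $T\ge C_2$.

- If $T\ge C_2m$, take $R=\vartheta=1$ and $M=\lfloor T/(C_2m)\rfloor$.
- Otherwise, take $R=m$, $\vartheta=1/m$ and $M=1$.

In both cases, $M=\Omega(E(m))$, $w_M=1$, $W\le2M$ and $L_0M\le2C_1T/C_2$. By Lemma 10, the initial gap is at most

$$\frac{169\epsilon^2L_0}{L}\cdot10M\le\Delta.$$

Every unfinished point has gradient norm at least $13\epsilon/12>\epsilon$.

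**Parameters for Part 2.** By (13) and Lemma 10(2), the PL condition holds with condition number at most $C_3(1+m/R)W$, for an absolute constant $C_3\ge1$. Scaling does not change this number. Let $\kappa'=\kappa/(4C_3)$, and assume $\kappa'\ge1$.

- If $m\le\kappa'$, take $R=1$ and $\vartheta^2=1-m/(2\kappa')$. Then $W\le2\kappa'/m$ and $\ln(1/\vartheta)\le m/(2\kappa')$.
- If $m>\kappa'$, take $R=m/\kappa'$ and $\vartheta=1/(2R)$. Then $W\le4/3$, $\kappa/m=O(1)$ and $\ln(1/\vartheta)=O(\ln(e+m/\kappa))$.

In both cases the condition number is at most $\kappa$. Set

$$M=1+\Big\lfloor\frac K{4\ln(1/\vartheta)}\Big\rfloor,\qquad\lambda\nu^2=\frac\Delta{5W}.$$

Then $M=\Omega(E(m))$, the initial gap is at most $\Delta$, and $w_M^2\ge e^{-K/2}$. By Lemma 10(3), an unfinished point has gap at least $\Delta e^{-K/2}/80$. This exceeds $\Delta e^{-K}=\epsilon$ because $K\ge9$. Thus (16) holds in both parts.

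**Choosing $m$.** There are three possibilities.

- If $\Lambda\ge nE(1)$, use $m=1$.
- If $\Lambda\le E(\sqrt n)$, use $m=\sqrt n$.
- Otherwise, continuity gives an $m$ with $nE(m)=m^2\Lambda$.

In each case, (16) yields

$$Q\ge c\min\Big\{nE(1),\ \min_{1\le m\le\sqrt n}\big(nE(m)+m^2\Lambda\big)\Big\}. \tag{17}$$

In Part 1, we have $nE(1)\ge nT$. For every $m\in[1,\sqrt n]$,

$$n+\frac{nT}m+m^2\Lambda\ge\max\big\{n,\ \sqrt nT,\ (nT)^{2/3}\Lambda^{1/3}\big\}.$$

Here the last term equals the weighted geometric mean $(nT/m)^{2/3}(m^2\Lambda)^{1/3}$. Hence $Q=\Omega(\mathcal Q(T))$.

In Part 2, the inequality $\ln(e+x)\le1+x$ gives $E(m)\ge1+\kappa K/m$. The same calculation gives $Q=\Omega(\mathcal Q(\kappa K))$, which settles the case $\kappa^2>n_\zeta$.

Finally, suppose $\kappa^2\le n_\zeta$. If $m\le\sqrt{n_\zeta}$, which includes $m=1$, then

$$\ln(e+m/\kappa)\le2\big(1+\ln(n_\zeta/\kappa^2)\big),$$

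so $nE(m)\ge\mathcal Q_{\rm PL}/2$. If $\sqrt{n_\zeta}<m\le\sqrt n$, then $n_\zeta=nK/\Lambda$, so $m^2\Lambda\ge nK\ge\mathcal Q_{\rm PL}/2$. Inequality (17) completes the proof. ∎

### C.4 Proof of Theorem 5

We adapt an idea of Chewi et al. (2023) for deterministic algorithms in one dimension: a periodic function can slope downward wherever it has been examined and rise elsewhere.

**The instance.** Let $m=nT/Q_*$. The definition of $Q_*$ and the hypothesis give

$$1\le m\le\min\{T,\sqrt n\}/C,\qquad m^3\Lambda\ge nT.$$

Fix a smooth $\omega\ge0$ supported in $(0,1)$ with $\int\omega=2$, and let $c_0=\min\{1/8,\ 1/(128\|\omega'\|_\infty)\}$. Set

$$M=2\lfloor c_0T/m\rfloor,\qquad k=\lfloor n/2\rfloor,\qquad j=\lfloor n/(8m)\rfloor.$$

If $C$ is large enough, then $M\ge\max\{4,\ c_0T/m\}$ and $8m\le n/j\le16m$.

Given sets $A_l\subseteq\{1,\dots,n\}$ indexed by $l\in\mathbb Z/M\mathbb Z$, define $f_i(0)=0$ and

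$$f_i'(t)=-1+\frac nj\sum_{l\in\mathbb Z}\Big(\mathbf 1\{i\in A_{l\bmod M}\}-\frac kn\Big)\omega(t-l).$$

Each $f_i'$ is Lipschitz with constant $L_0=16m\|\omega'\|_\infty$. We call the set $[l,l+1)+M\mathbb Z$ *cell $l$*.

For a set $U$ of cells, let $\mathbb P_U$ draw the $A_l$ independently and uniformly, with size $k+j$ for $l\in U$ and size $k$ otherwise. The average derivative is then $-1+\omega(t-\lfloor t\rfloor)$ on the cells of $U$, and $-1$ elsewhere. If $|U|=M/2$, then $f$ has period $M$. Since $f'\ge-1$, it follows that $f(0)-\inf f\le M$.

Rescale to $2\epsilon\nu f_i(x/\nu)$ with $\nu=2\epsilon L_0/L$. Each component is now $L$-smooth. For $|U|=M/2$, the initial gap is at most $4\epsilon^2L_0M/L\le\Delta$. Outside the cells of $U$, the derivative is $-2\epsilon$. A correct output must therefore lie in a cell of $U$.

**Change of measure.** Suppose $Q\le nM/16$, and fix the algorithm's random seed. Each answer is determined by a single bit $\mathbf 1\{i\in A_l\}$, so we may reveal that bit to the algorithm. We use $\mathbb P_\varnothing$ only as a reference measure.

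Call a cell *heavy* in a transcript if more than $n/4$ distinct bits of that cell are revealed. There are at most $M/4$ heavy cells. For each transcript $\tau$, we can thus choose a set $U(\tau)$ of $M/2$ cells that contains neither a heavy cell nor the output cell.

Let $Z_l$ be the log-likelihood ratio, for size $k+j$ against size $k$, of the first $\lfloor n/4\rfloor$ distinct bits revealed in cell $l$. If fewer are revealed, use all of them.

Consider one such bit, preceded in its cell by $q$ bits of which $s$ equal one. Under the two sizes, it equals one with conditional probabilities

$$p_0=\frac{k-s}{n-q},\qquad p_1=\frac{k+j-s}{n-q}.$$

Since $s\le q\le n/4-1$, we have $1/4\le p_0\le p_1\le5/6$ and $p_1-p_0\le1/(6m)$. The Kullback-Leibler divergence of $\mathrm{Bernoulli}(p_0)$ from $\mathrm{Bernoulli}(p_1)$ is at most

$$\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac1{5m^2}.$$

By the chain rule, $\mathbb E_\varnothing[-Z_l]\le n/(20m^2)$. The likelihood ratio is a martingale, so $\mathbb E_\varnothing Z_l^+\le\mathbb E_\varnothing e^{Z_l}=1$. Consequently,

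$$\mathbb E_\varnothing Z_l^-\le1+\frac n{20m^2}.$$

No cell of $U(\tau)$ is heavy. Hence, for every transcript of positive reference probability,

$$\mathbb P_{U(\tau)}(\tau)=\mathbb P_\varnothing(\tau)\exp\Big(\sum_{l\in U(\tau)}Z_l\Big).$$

The transcript $\tau$ is a failure under $\mathbb P_{U(\tau)}$. By Jensen's inequality,

$$\sum_{|U|=M/2}\mathbb P_U(\text{failure})\ge\mathbb E_\varnothing\exp\Big(-\sum_lZ_l^-\Big)\ge\exp\Big(-M-\frac{nM}{20m^2}\Big).$$

Now average over the seed. There are at most $2^M$ sets $U$, and $m^2\le n$. So some admissible instance has failure probability at least

$$e^{-2nM/m^2}\ge e^{-4c_0nT/m^3}>\zeta.$$

The last inequality uses $nT/m^3\le\Lambda$ and $4c_0\le1/2$, and it is immediate when $\zeta=0$. This contradiction shows that $Q>nM/16\ge c_0Q_*/16$. ∎
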